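# Limits of Coefficient Reduction for Single Node Service Provision with Fixed Charges

Claude

*Autonomous unpublished manuscript*

## Abstract

The single node service provision problem with fixed charges asks which subservices to install on a computer with one limited resource, and how much of their demand to meet. It is a mixed 0-1 linear program that closely resembles knapsack. Dye, Stougie and Tomasgard solve it by dynamic programming over capacity or over profit. They also give an approximation scheme whose running time involves the logarithm of the capacity.

For knapsack, these numbers can be controlled in advance. Any instance with $n$ items can be replaced by one with data $n^{O(n)}$ that ranks all solutions in the same way. This paper asks how small the capacity can be made when a service provision instance is replaced by an integer instance on the same $n$ subservices.

The answer depends on how much of the ranking of the profitable installation decisions is kept. Keeping all differences larger than $\epsilon$ times the optimum takes capacity $(1/\epsilon)^{\Theta(n)}$ in the worst case, for large $n$ and $2^{-2^{n/80}}\le\epsilon\le1/n$. Keeping all strict preferences takes capacity $2^{2^{\Theta(n)}}$. If the entire ranking is kept, ties included, the capacity has a computable bound if and only if Hilbert's tenth problem over the rationals is decidable. By a recently announced negative solution of that problem, it has none. These bounds concern replacement instances, not arbitrary algorithms.

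**Keywords:** service provision, fixed charges, mixed integer programming, knapsack, coefficient reduction, lower bounds.

## 1 Introduction

Service provision problems arise in telecommunication networks with distributed processing. A provider installs software components, called *subservices*, on a node of capacity $S$. Installing subservice $j$ takes up $r_j$ units of capacity and yields a fixed charge $c_j$, which may have either sign. Once installed, the subservice can meet up to $d_j$ units of demand at a profit of $q_j$ per unit. Dye, Stougie and Tomasgard [3] study this model as the subproblem of a scenario decomposition, where the fixed charges are dual prices.

An instance has $n$ subservices and data $r_j,d_j,q_j,S\in\mathbb Z_+$ and $c_j\in\mathbb Z$. The following normalization is taken from [3].

**Assumption 1** *Every subservice fits on its own: $r_j+d_j\le S$.*

The problem, called (FSP), is

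$$
\begin{array}{ll}
\max & \sum_j c_jz_j+\sum_j q_jx_j\\
\text{s.t.} & \sum_j r_jz_j+\sum_j x_j\le S,\\
& 0\le x_j\le d_jz_j,\quad z_j\in\{0,1\},\quad j=1,\dots,n.
\end{array}\tag{1}
$$

For a set $Z$ of subservices, let $v(Z)$ be the best profit when exactly $Z$ is installed. The set is *feasible* if $r(Z)=\sum_{j\in Z}r_j\le S$, and otherwise $v(Z)=-\infty$. The optimal value is $\pi=\max_Z v(Z)$. Instances may be described with rational data. Multiplying $r,d,S,q$ by a common denominator $D$, and $c$ by $D^2$, makes the data integer and multiplies $v$ by $D^2$.

The running times given in [3] are $O(nS\log S)$ and $O(n\pi\log S)$ for two dynamic programs, and $O(n^2\log S/\epsilon)$ for a fully polynomial time approximation scheme. A standard way to improve such bounds is to reduce the coefficients first. Let $I'$ be an integer instance on the same subservices as $I$. Its data and values are marked with primes.

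**Definition 1** *For $\epsilon\ge0$, the instance $I'$ is $\epsilon$-faithful to $I$ if, for all sets $A$ and $B$,*
$$v(A)>\max\{v(B),0\}+\epsilon\pi\quad\Longrightarrow\quad v'(A)>v'(B).$$

**Definition 2** *The instance $I'$ is equivalent to $I$ if $v(A)\ge v(B)\iff v'(A)\ge v'(B)$ for all $A$ and $B$.*

Solving an $\epsilon$-faithful instance, and installing nothing if that is better, loses at most $\epsilon\pi$. This remains true after any of the $z_j$ have been fixed. A $0$-faithful instance keeps every strict preference for a profitable set, but it may break ties.

Let $S_\epsilon(n)$ be the least capacity that suffices for an $\epsilon$-faithful replacement of every instance with at most $n$ subservices and $\pi>0$. Define $S_=(n)$ in the same way for equivalent replacements of all instances with at most $n$ subservices. The instances to be replaced satisfy Assumption 1. The lower bounds do not require it of the replacement.

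Coefficient reduction is well understood for knapsack, which is (FSP) with all $d_j=0$. An equivalent instance with data $n^{O(n)}$ exists by Cramer's rule, and preserving the feasible sets can require weights $n^{\Omega(n)}$ [7]. The algorithm of Frank and Tardos [5] finds an equivalent instance with polynomially many bits. Etscheid et al. [4] use it to obtain a polynomial kernel for knapsack, and Bentert et al. [2] extend the technique to a wide class of non-additive objectives. No lower bound for (FSP) beyond the one inherited from knapsack appears to have been published.

The ideas used here come from the realization of geometric configurations. Encoding arithmetic by points and lines goes back to von Staudt and underlies Mnëv's universality theorem [11]. Repeated squaring gives doubly exponential coordinates for point configurations [6] and for intersection graphs [9, 10]. Sturmfels [13] relates rational realizability to Hilbert's tenth problem. The difficulty in (FSP) is that nothing marks a subservice as a point or a line: a replacement may choose afresh, in every set, which subservice has its demand partly met. The main step of this paper removes that freedom at the cost of a constant factor in $n$.

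The results are the following worst-case capacities. The first row holds for large $n$ and $2^{-2^{n/80}}\le\epsilon\le1/n$.

| What is kept | Knapsack | (FSP) |
|---|---|---|
| differences above $\epsilon\pi$ | $n^{O(n)}$ | $S_\epsilon(n)=(1/\epsilon)^{\Theta(n)}$ |
| strict preferences | $n^{O(n)}$ | $S_0(n)=2^{2^{\Theta(n)}}$ |
| strict preferences and ties | $n^{O(n)}$ | $S_=(n)$ has a computable bound if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable |

Section 2 expresses $v$ through capacity prices, and Section 3 uses them to simulate systems of sign conditions. Sections 4 and 5 give the lower and upper bounds. Ties are treated in Section 6. Logarithms are to base 2, and $+$ and $-$ also denote adding elements to a set and removing them.

## 2 Capacity prices

The value of a set is the minimum of a piecewise linear function of one variable. For $\lambda\ge0$ define

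$$\varphi_j(\lambda)=c_j-\lambda r_j+d_j\max\{q_j-\lambda,0\},\qquad h_Z(\lambda)=\lambda S+\sum_{j\in Z}\varphi_j(\lambda).$$

Each $\varphi_j$ is nonincreasing, and it equals $c_j-\lambda r_j$ for $\lambda\ge q_j$.

**Lemma 1** *For every $Z$ and every $\lambda\ge0$, $v(Z)\le h_Z(\lambda)$. If $Z$ is feasible, equality holds for some $\lambda\in\{0\}\cup\{q_j:j\in Z\}$.*

*Proof.* For feasible $Z$, linear programming duality applied to the capacity constraint gives $v(Z)=\min_{\lambda\ge0}h_Z(\lambda)$. The breakpoints of $h_Z$ are among the $q_j$ with $j\in Z$, and its last slope is $S-r(Z)\ge0$. So the minimum is attained at $0$ or at a breakpoint. For infeasible $Z$ the inequality is trivial. ∎

A value $\lambda\in\{0\}\cup\{q_j:j\in Z\}$ that gives equality is called a *price* of $Z$.

## 3 Simulating sign conditions

Any suitably scaled solution of a system of sign conditions can be built into an instance of (FSP). Every replacement of that instance then contains an integer solution of the same system.

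**Definition 3** *A system has as unknowns $m$ affine functions $g_i(\lambda)=\kappa_i-\lambda\rho_i$ and $L$ real rates $\lambda_l$. Each of its conditions concerns a sum $G=\sum\alpha_ig_i$ of one, two or three distinct unknown functions, with signs $\alpha_i=\pm1$. Writing $G(\lambda)=\kappa(G)-\lambda\rho(G)$, the condition has one of the forms*
$$G(\lambda_l)>0,\qquad G(\lambda_l)=0,\qquad \rho(G)>0 .$$
*The first two forms are rate conditions and the third is a size condition.*

**Definition 4** *A rational solution is admissible with margin $\mu\in(0,0.3]$ if all $\lambda_l\ge400$, all $|\kappa_i|,|\rho_i|\le1/100$, and $\mu\le G(\lambda_l)\le1$ for every condition of the first form.*

Fix an admissible solution. The instance has capacity $S=12$, and its values are compared with the target $P=140.5$.

Four subservices have $d=q=0$. The *bonus* $s$ has $(r,c)=(0,2)$. The *gauges* $\beta_1,\beta_2,\beta_3$ have $(r,c)=(2,4)$, $(3,21)$ and $(6,60)$. Put $\Gamma=\{0,2,5,8,9\}$ and

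$$X_0=\emptyset,\quad X_2=\{\beta_1\},\quad X_5=\{\beta_1,\beta_2\},\quad X_8=\{\beta_1,\beta_3\},\quad X_9=\{\beta_2,\beta_3\}.$$

Then $r(X_t)=t$ and $c(X_t)=t^2$ for every $t\in\Gamma$.

The other subservices form five *groups*, one for each $\tau\in\Gamma$. Let $\gamma_\tau=(11-\tau)^2+19$, so that $23\le\gamma_\tau\le140$ and $\gamma_\tau-2\tau\ge5$. Group $\tau$ consists of points and lines.

- There are two *points* $i^+,i^-$ for each function $g_i$, and eleven *blank* points. A point $b$ has a perturbation $(\rho_b,\kappa_b)$, equal to $\pm(\rho_i,\kappa_i)$ for $i^\pm$ and to $(0,0)$ for a blank. Its data are
$$r_b=1+\rho_b,\qquad c_b=\gamma_\tau+\kappa_b,\qquad q_b=2\tau,\qquad d_b=12-r_b.$$
- There is one *line* $l$ for each rate $\lambda_l$, with data
$$r_l=9-200/\lambda_l,\qquad c_l=P-3\gamma_\tau-200,\qquad q_l=\lambda_l,\qquad d_l=400/\lambda_l.$$

For a sum $G=\sum\alpha_ig_i$, let $Y^+$ consist of the points $i^{\alpha_i}$ and let $Y^-$ consist of the points $i^{-\alpha_i}$. Each group has the following *test sets*. Blanks are always taken in a fixed order.

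1. The sets $b+X_t$, for every point $b$ and every $t\in\Gamma$.
2. The sets $a+b+X_\tau$, for distinct points $a$ and $b$.
3. For each rate condition on $G(\lambda_l)$, the sets $T^\pm$ formed by padding $Y^\pm$ with blanks to three points and adding line $l$. Also the sets $T^\pm+s$, and the sets $T^\pm-b$ for each point $b\in T^\pm$.
4. For each size condition, the sets $U^\pm$ formed by padding $Y^\pm$ with blanks to twelve points. Also the sets $U^+-b$ for $b\in U^+$.

The *low* test sets are the sets $b+X_\tau$ with $b$ in group $\tau$, the sets $T^-$ of the strict rate conditions, and the sets $U^+$. The sets $T^\pm$ of the equations are *level*. All other test sets are *high*.

**Lemma 2** *The instance has $10m+5L+59$ subservices, satisfies Assumption 1 and has $0<\pi<2500$. High sets have $v\ge P+\mu$, level sets have $v=P$, and low sets have $v\le P-\mu$.*

*Proof.* The count and Assumption 1 are immediate. A feasible set contains at most twelve points and at most one line. The charges of the points total less than $1681$, and meeting their demand earns at most $18\cdot12$. A line contributes less than $272$, and the gauges and bonus contribute $87$. Hence $\pi<2500$. Positivity follows from the values below.

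For sets of the first kind,
$$v(b+X_t)=c_b+t^2+2\tau(12-t-r_b)=140+(t-\tau)^2+(\kappa_b-2\tau\rho_b).$$
The last term is at most $0.19$ in absolute value. So the value is at most $P-0.31$ if $t=\tau$, and at least $P+0.31$ otherwise.

A set of the second kind is feasible, and
$$v(a+b+X_\tau)=v(b+X_\tau)+c_a-2\tau r_a\ge139.81+5-0.19.$$

For a rate condition, admissibility gives $|\lambda_l\rho(G)|\le|\kappa(G)|+|G(\lambda_l)|\le2$. Installing $T^\pm$ leaves capacity $200/\lambda_l\mp\rho(G)$, which lies between $198/\lambda_l$ and $202/\lambda_l$. All of it goes to line $l$, which has the highest unit profit. Therefore
$$v(T^\pm)=3\gamma_\tau\pm\kappa(G)+c_l+200\mp\lambda_l\rho(G)=P\pm G(\lambda_l).$$
Adding $s$ gives a value of at least $P+1$. Removing a point loses at most $140.01$, but frees enough capacity to meet all demand for $l$, which gains at least $198$. So the sets $T^\pm-b$ have value above $P+50$.

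Finally, $r(U^\pm)=12\pm\rho(G)$, so $U^+$ is infeasible. The sets $U^-$ and $U^+-b$ are feasible and have value at least $11\cdot22.99$. ∎

**Definition 5** *An instance $I'$ passes the tests if there is a real $P'$ such that $v'>P'$ on high sets, $v'=P'$ on level sets, and $v'<P'$ on low sets.*

**Lemma 3** *If an integer instance $I'$ passes the tests, then the system has a solution in integers $\kappa'_i,\rho'_i,\lambda'_l$ with all $|\rho'_i|\le S'$. If the system contains both $(g_i+g_j)(\lambda_l)>0$ and $(g_i-g_j)(\lambda_l)>0$, then this solution also satisfies $|g'_j(\lambda'_l)|<\pi'$.*

*Proof.* Throughout the proof, $\varphi$, $h$, prices and feasibility refer to $I'$. A high set $Z$ is feasible, and by Lemma 1 it satisfies $h_Z(\lambda)>P'$ for all $\lambda\ge0$.

*Step 1: in one group, every point sets its own price.* For a point $b$ of group $\tau$, the low set $b+X_\tau$ is contained in a high set, so it is feasible. Choose a price $\theta_b$ for it. Then $h_{b+X_\tau}(\theta_b)<P'$.

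Let $a$ be a point of another group $t$. At every $\lambda\ge0$,
$$h_{b+X_\tau}+h_{a+X_t}=h_{b+X_t}+h_{a+X_\tau}>2P'.$$
Hence $\theta_a\ne\theta_b$. So each of the values $0,q'_{\beta_1},q'_{\beta_2},q'_{\beta_3}$ is a chosen price in at most one group. There are five groups, so in some group none of these values is chosen. In that group $\theta_b=q'_b$ for every point $b$.

Only this group is used from now on. Let $q^*$ be the largest $q'_b$ among its points. For distinct points $a$ and $b$, comparing the high set $a+b+X_\tau$ with $b+X_\tau$ at $\lambda=q'_b$ gives
$$\varphi_a(q'_b)>0.\tag{2}$$

*Step 2: the other tests cannot be priced by a point.* Let $Z$ be a low or level set of the form $T^\pm$ or $U^+$. Suppose it is feasible, and let $\lambda$ be a price of it. Then $h_Z(\lambda)\le P'$. For every point $a\in Z$ the set $Z-a$ is high, so $\varphi_a(\lambda)<0$.

Given any point $b$ of the group, choose a point $a\in Z$ different from $b$. Since $\varphi_a$ is nonincreasing, (2) gives $\lambda>q'_b$. Thus $\lambda>q^*\ge0$.

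This has two consequences. A set $U^+$ contains only points, so it has no possible price and is infeasible. A low or level set $T^\pm$ is feasible, because $T^\pm+s$ is high. Its price must therefore be $q'_l$, and $q'_l>q^*$.

*Step 3: reading off the solution.* Put
$$\kappa'_i=c'_{i^+}-c'_{i^-},\qquad \rho'_i=r'_{i^+}-r'_{i^-},\qquad \lambda'_l=q'_l .$$
Every point lies in a feasible set, so $|\rho'_i|\le S'$.

For a rate condition, Step 2 gives $q'_l>q^*$. Hence $\varphi_b(q'_l)=c'_b-q'_lr'_b$ for all points $b$, and
$$h_{T^+}(q'_l)-h_{T^-}(q'_l)=G'(\lambda'_l).$$
If the condition is strict, the first term exceeds $P'$ and the second equals $v'(T^-)<P'$. If it is an equation, both terms equal $P'$. For a size condition, $r'(U^+)>S'\ge r'(U^-)$, so $\rho(G')>0$. All conditions therefore hold.

For the last claim, note that a solution for $T^-+s$ splits into one for $T^-$ and one for $\{s\}$. So $P'<v'(T^-+s)\le v'(T^-)+\pi'$, and every low set $T^-$ has its value in $(P'-\pi',P')$. The low sets of the two stated conditions both have price $q'_l$, and they differ only by exchanging $j^-$ for $j^+$. Their values therefore differ by $g'_j(\lambda'_l)$. ∎

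## 4 Lower bounds

The required capacity keeps growing with the accuracy until it is doubly exponential. Read $\log(1/0)$ as $\infty$.

**Theorem 1** *Let $n\ge200$ and $0\le\epsilon\le2^{-27}$. There is an instance with at most $n$ subservices such that every $\epsilon$-faithful instance has*
$$\log S'=\Omega\big(n\cdot\min\{\log(1/\epsilon),\,2^{n/80}\}\big).$$
*For $\epsilon=0$, every such instance also has $\log\pi'=\Omega(2^{n/80})$. The implied constants are absolute.*

*Proof.* The system used first squares a ratio repeatedly, and then multiplies by the result many times. The number of squarings determines the margin. The later multiplications do not reduce it.

Let $M=\lfloor(n-119)/40\rfloor$. Let $k$ be the largest integer with $k\le M/2$ and $21+3\cdot2^k\le\log(1/\epsilon)$. Then $k\ge1$.

*The system.* Take a base rate $\lambda_0$ and functions $g_0,\dots,g_{M+1}$. Write $w_i=\rho(g_i)$ and $y_i=g_i(\lambda_0)$. Impose $w_i>0$ for all $i$, and $y_i>0$ for $i\le k$. Force $w_0>2w_1$ by a new function $f$ with $\rho(f-g_1)>0$ and $\rho(g_0-g_1-f)>0$. Add a function $g_*$ with $(g_*\pm g_0)(\lambda_0)>0$.

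Any further rate $\lambda$ is described by $u=\lambda-\lambda_0$, so that $f(\lambda)=f(\lambda_0)-u\rho(f)$ for every affine $f$. For $i\le k$, a comparison of $y_i$ with $uw_j$ is forced by one new function $f$:

- The conditions $f(\lambda_0)>y_i$, $\ 0<\rho(f)<w_j$ and $f(\lambda)<0$ imply $u>0$ and $y_i<uw_j$.
- The conditions $f(\lambda_0)<y_i$, $\ \rho(f)>w_j$ and $f(\lambda)>0$ imply $y_i>uw_j$. This is trivial if $u\le0$, and otherwise $y_i>f(\lambda_0)>u\rho(f)>uw_j$.

All these conditions have the forms allowed in Definition 3. With further rates described by $u_0,\dots,u_M$, force
$$u_0w_0<y_0,\qquad u_0w_i>y_i\quad(1\le i\le k),\tag{3}$$
$$u_iw_i>y_0,\qquad u_iw_{i+1}<y_{\min(i,k)}\quad(1\le i\le M).\tag{4}$$
There are $3M+k+5$ functions and $M+2$ rates. By Lemma 2 the instance has $35M+10k+119\le n$ subservices.

*Every solution is spread out.* Put $W_i=w_0/w_i$. By (3), $y_0/y_i>W_i$ for $1\le i\le k$. By (4), $w_i/w_{i+1}>y_0/y_{\min(i,k)}$. Hence $W_1>2$ and $W_{i+1}>W_iW_{\min(i,k)}$. It follows that
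$$y_0/y_k>W_k>2^{2^{k-1}},\qquad W_{M+1}>W_k^{\,M-k+2}.\tag{5}$$

*An admissible solution.* Take $\lambda_0=400$, $y_0=10^{-3}$ and $w_0=10^{-6}$. Define the other $w_i$ by $W_1=4$ and $W_{i+1}=16W_iW_{\min(i,k)}$. Put $y_i=y_0/(4W_i)$ for $1\le i\le k$, and $y_i=0$ for $i>k$. Put $u_0=y_0/(2w_0)$, and $u_i=2y_0/w_i$ for $i\ge1$.

In every comparison of some $y$ with some $uw$ in (3) and (4), the larger side is now exactly twice the smaller. Choose the function $f$ of that comparison by
$$f(\lambda_0)=(2y+uw)/3,\qquad u\rho(f)=(y+2uw)/3.$$
Its conditions hold, and both of its rate conditions have slack $y/3$ or $y/6$. The function that forces $w_0>2w_1$ is given $\rho(f)=w_0/2$ and $f(\lambda_0)=0$. The function $g_*$ is the constant $2y_0$.

Every function has $|\rho|\le\frac43\cdot10^{-6}$ and a value of at most $2\cdot10^{-3}$ in absolute value at $\lambda_0$. So $|\kappa|<1/100$. All rate conditions have slack between $y_k/6$ and $3y_0$. Since $16W_k=8^{2^k}$, the solution is admissible with margin
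$$\mu=y_k/6=8^{-2^k}/1500 .$$

*Conclusion.* The choice of $k$ gives $\epsilon\pi\le2500\cdot2^{-21}\cdot8^{-2^k}<2\mu$. There are no level sets, so by Lemma 2 every $\epsilon$-faithful instance passes the tests. Lemma 3 then gives an integer solution with $w'_0\le S'$, $w'_{M+1}\ge1$, $y'_0<\pi'$ and $y'_k\ge1$. By (5),
$$\log S'>2^{k-1}(M-k+2)\ge2^{k-2}M,\qquad \log\pi'>2^{k-1}.$$
By maximality of $k$, either $k=\lfloor M/2\rfloor$ or $2^k>\log(1/\epsilon)/17$. In the first case, which always applies when $\epsilon=0$, $2^k=\Omega(2^{n/80})$. Both claims follow. ∎

The proof only compares sets of at most twelve subservices with a single target. The bounds for $\epsilon=0$ therefore also hold for the decision problem: they apply to every instance and target that have the same family of solutions $\{Z:v(Z)\ge P\}$. This family is what the knapsack kernel of [4] preserves.

## 5 Upper bounds

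Theorem 1 is matched by the following bounds, in the ranges stated in the introduction.

**Theorem 2** *Every instance has a $0$-faithful instance with all data at most $2^{2^{O(n)}}$ in absolute value. If $\pi>0$ and $0<\epsilon\le1/2$, it has an $\epsilon$-faithful instance with capacity $(n/\epsilon)^{O(n)}$. Both replacements satisfy Assumption 1.*

The first part uses a consequence of the bounds of Basu, Pollack and Roy [1]. Consider $p$ strict polynomial inequalities in $N$ real variables, of degree at most two and with integer coefficients bounded by an absolute constant. If they have a solution, they have a rational solution whose numerators and denominators have $p^{O(1)}2^{O(N)}$ bits.

*Proof of the first part.* Increase $S$ slightly. Then perturb the data so that all $r_j,d_j,q_j$ are positive, the $q_j$ are distinct, and $r(Z)\ne S$ for all $Z$. If the changes are small enough, the feasible sets stay the same. Their values are continuous in the data by Lemma 1, so all strict preferences survive.

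Regard the $4n+1$ data as variables. Require that $r_j,d_j,q_j$ be positive, and that the order of the $q_j$ and the signs of all $S-r(Z)$ be as in the perturbed instance. Put $q_0=0$. For each pair of feasible sets with $v(A)>v(B)$, let $q_j$ be a price of $B$ in the perturbed instance, and require
$$h_A(q_i)>h_B(q_j)\qquad\text{for all } i\in A\cup\{0\}.$$

Once the order of the $q_j$ is fixed, these are $2^{O(n)}$ strict inequalities of degree at most two with bounded coefficients. The perturbed instance satisfies them. By Lemma 1, every solution is $0$-faithful. Take a rational solution with $2^{O(n)}$ bits and clear denominators. Finally, lower each $d_j$ to at most $S-r_j$, which changes no value. ∎

The second part combines profit scaling [8] with a standard consequence of Cramer's rule.

**Lemma 4** *For $\xi\in\mathbb R^p$ and an integer $N\ge1$, there is $\xi'\in\mathbb Z^p$ with $\|\xi'\|_\infty\le p!\,N^p$ such that $a\cdot\xi$ and $a\cdot\xi'$ have the same sign for all $a\in\{-N,\dots,N\}^p$.*

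*Proof.* For each $a$, require $a\cdot\xi'\ge1$, $=0$ or $\le-1$, according to the sign of $a\cdot\xi$. This polyhedron contains a multiple of $\xi$ and contains no line, so it has a vertex. Multiply the vertex by the absolute determinant of a basis defining it. ∎

*Proof of the second part.* View subservice $j$ as the segment from $(r_j,c_j)$ to $(r_j+d_j,\,c_j+q_jd_j)$ in the plane of capacity and profit. A solution for $Z$ chooses one point on each segment of $Z$, with total capacity at most $S$. By Assumption 1, no point has profit above $\pi$.

Delete the part of each segment with profit below $-\pi$. If nothing remains, use the single point $(r_j,-\pi)$. Call the new value function $\hat v$. In any solution, the points of positive profit form a solution of the original instance, so their profits total at most $\pi$. A solution that uses a point of profit at most $-\pi$ is therefore worth at most $0$. Hence $\max\{\hat v,0\}=\max\{v,0\}$.

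Let $\Delta=\epsilon\pi/(3n)$. Round the profits at the two ends of segment $j$ down to $a_j\Delta\le b_j\Delta$, with $a_j,b_j$ integer. Then $b_j-a_j\le6n/\epsilon+1$. Let $\hat r_j$ be the capacity at the left end. Let $t_j$ be the width of the segment divided by $b_j-a_j$, with $t_j=0$ if $a_j=b_j$. Define
$$F(Z)=\max\Big\{\sum_{j\in Z}(a_j+k_j):\ k_j\in\{0,\dots,b_j-a_j\},\ \sum_{j\in Z}(\hat r_j+k_jt_j)\le S\Big\},$$
with $\max\emptyset=-\infty$. Rounding the ends loses at most $\Delta$ per subservice, and so does restricting to integer $k_j$. Thus
$$F(Z)\Delta\le\hat v(Z)\le(F(Z)+2n)\Delta .$$

Apply Lemma 4 to $(\hat r,t,S)$ with $N=\lceil6n/\epsilon\rceil+1$. This gives nonnegative integers $(r',t',S')$, each at most $(n/\epsilon)^{O(n)}$, that define the same $F$. Put
$$c'_j=a_j,\qquad d'_j=(b_j-a_j)t'_j,\qquad q'_j=1/t'_j,$$
with $q'_j=0$ if $t'_j=0$. Assumption 1 is among the preserved inequalities, and $F\le v'\le F+n$.

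If $v(A)>\max\{v(B),0\}+\epsilon\pi$, then $\hat v(A)>\hat v(B)+3n\Delta$. So $F(A)>F(B)+n$, and $v'(A)>v'(B)$. Multiplying all profits by the product of the nonzero $t'_j$ makes them integer without changing the capacity. ∎

## 6 Ties

Preserving ties turns coefficient reduction into a Diophantine question. Hilbert's tenth problem over $\mathbb Q$ asks for an algorithm that decides whether a given integer polynomial, in any number of variables, has a rational zero.

**Theorem 3** *The function $S_=(n)$ is bounded above by a computable function if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable.*

*Proof.* Suppose that the problem is decidable. Over $\mathbb Q$, the inequality $x>0$ holds exactly when $x$ times some sum of four squares equals $1$. Conjunctions and disjunctions of equations can be written as single equations. So rational solvability is decidable for every Boolean combination of polynomial equations and inequalities.

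By Lemma 1, the statement that an instance induces a given ranking of the subsets of $\{1,\dots,n\}$ is such a combination. The rankings that occur can therefore be listed, and an integer instance for each can be found by enumeration. The largest capacity found, over all sizes up to $n$, bounds $S_=(n)$.

Conversely, suppose that $S_=$ has a computable bound, and let a polynomial equation be given. Write each unknown as a difference of two positive unknowns. Move terms so that both sides have nonnegative coefficients, add $1$ to both sides, and name all intermediate results. The question becomes whether positive rationals $\xi_1=1,\xi_2,\dots,\xi_p$ satisfy a list of equations of the forms
$$\xi_a=\xi_b,\qquad \xi_a+\xi_b=\xi_c,\qquad \xi_a\xi_b=\xi_c.\tag{6}$$
By introducing copies, the indices within each equation can be made distinct.

Build a system with rates $\lambda_0,\lambda_1,\lambda_2$ and one function $g_a$ for each $\xi_a$. Impose
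$$g_a(\lambda_0)>0,\qquad g_a(\lambda_2)=0,\qquad -g_1(\lambda_1)>0 .$$
In any solution, the $g_a$ are nonzero affine functions with a common root. So $\rho(g_1)\ne0$, and $g_a=\xi_ag_1$ with $\xi_a=\rho(g_a)/\rho(g_1)>0$.

The first two forms in (6) are imposed by $(g_a-g_b)(\lambda_0)=0$ and $(g_a+g_b-g_c)(\lambda_0)=0$. For a product, take a new rate $\lambda$ and new functions $e,f$, and impose
$$e(\lambda)=f(\lambda)=0,$$
$$e(\lambda_0)=g_a(\lambda_0),\quad e(\lambda_1)=g_1(\lambda_1),\quad f(\lambda_0)=g_c(\lambda_0),\quad f(\lambda_1)=g_b(\lambda_1).$$
The function $e$ is nonzero and shares a root with $f$, so $f$ is a multiple of $e$. Evaluating at $\lambda_1$ shows that the factor is $\xi_b$. Evaluating at $\lambda_0$ then gives $\xi_c=\xi_a\xi_b$. Thus every solution of the system yields a positive solution of (6).

Now suppose that (6) has a positive rational solution. Take $\lambda_0=400$, $\lambda_1=402$, $\lambda_2=401$ and $g_a(\lambda)=\delta\xi_a(401-\lambda)$. For each product, let $e$ be the affine function with $e(400)=\delta\xi_a$ and $e(402)=-\delta$. Let its rate be the root of $e$, a rational in $(400,402)$, and put $f=\xi_be$. For small rational $\delta>0$, this solution is admissible with some positive margin.

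Section 3 turns it into an instance whose number $n$ of subservices depends only on the list (6). An equivalent instance passes the tests, and there is one with $S'\le S_=(n)$. By Lemma 3, (6) then has a solution $\xi_a=\rho'_a/\rho'_1$ with numerators and denominators at most $S_=(n)$ in absolute value. Given a computable bound on $S_=(n)$, a finite search therefore decides whether the polynomial has a rational zero. ∎

A negative solution of Hilbert's tenth problem over $\mathbb Q$ was announced in [12]. Theorem 3 does not depend on that preprint. Together with it, the theorem shows that $S_=(n)$ has no computable upper bound.

## 7 Conclusions

Allowing demand to be partly met changes the dynamic programs for knapsack only slightly, but it changes what coefficient reduction can achieve. There are instances of (FSP) for which every replacement that keeps the strict preferences has doubly exponential capacity and optimal value. Neither state space used in [3] can be brought below that size by such preprocessing, and the factor $\log S$ stays exponential in $n$. The replacement may depend on the fixed charges, so repeating the reduction for each vector of dual prices does not avoid the bound.

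Accepting an error of $\epsilon\pi$ brings $\log S$ down to $O(n\log(n/\epsilon))$. This is the best possible order for large $n$ and $2^{-2^{n/80}}\le\epsilon\le1/n$. If ties have to be kept, bounding the capacity by a computable function is equivalent to deciding rational solvability of polynomial equations.

The results do not exclude faster algorithms that work on the original data, or reductions that change the subservices and keep only the answer to one decision problem. The hard instances use fixed charges, and the case without them is not treated here. It also remains open how large the capacity must be when only the family of optimal installation sets has to be preserved.
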